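\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\cker{\mathrm{cker}}
\def\diag{\mathrm{diag}}

\title{Learning Mixtures of Auctions from Two Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auction records from online marketplaces, timber sales and public procurement often reveal only two of the leading bids, and the objects sold differ in ways that the bidders see but the analyst does not. A standard model for such data is a finite mixture: a hidden state selects one of $L$ distributions, and the bids are independent draws from it. Existing identification results for this model need five order statistics, three consecutive ones, or two consecutive ones and an instrument. Two order statistics alone were known to suffice only when the hidden state acts as an additive shift.

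We prove that \emph{any two} order statistics generically suffice, with no instrument and no separability, as long as auctions with at least three bidders occur in every state. One order statistic does not suffice. The number of bidders may itself be hidden and correlated with the state. We recover $L$, all $L$ distributions, and the joint law of the state and the number of bidders. Our assumption is that the distribution functions satisfy no polynomial relation of bounded degree. It is open and dense, and it holds for all distinct normal or lognormal distributions. The proof adapts the shuffle method for mixtures of Markov chains, in the form that Spaeh and Tsourakakis developed for disconnected chains. We also prove a stability bound that yields estimation at the parametric rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The empirical study of auctions rests on identification theorems, which say when the distribution of bidders' values is determined by the distribution of recorded bids~\cite{GPV00,AH02}. Two difficulties are common in practice. The first is \emph{unobserved heterogeneity}. Bidders on a used car see its condition and the analyst does not, so the bids appear correlated. The second is \emph{incomplete data}. An ascending auction never reveals the highest value, and an online auction does not reveal how many bidders arrived after the price had passed their value. For this reason, studies of online auctions often rely on the second and third highest bids alone~\cite{Son04,FL22}.

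We study the two difficulties together. Fix integers $1\le a<b\le n$ with $n\ge3$. A \emph{mixture} $\M$ consists of continuous distribution functions (CDFs) $F_1,\dots,F_L$ on $\R$ and a probability distribution $(\pi_{\ell,N})$ on $[L]\times\{b,\dots,n\}$ under which every state $\ell$ has positive probability. To sample an auction, we draw a state $\ell$ and a number of bidders $N$ from $\pi$, and then $N$ independent values from $F_\ell$. We observe only
\[
 X=\text{the $b$-th highest value}\qquad\text{and}\qquad Y=\text{the $a$-th highest value}.
\]
The task is to recover $\M$ from the law of $(X,Y)$, up to relabeling the states. Auctions with fewer than $b$ bidders are not part of the sample. A known number of bidders is the special case $N\equiv n$. That case also covers first-price auctions, where $F_\ell$ is a distribution of bids that is converted to values by the inversion of~\cite{GPV00}.

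Athey and Haile~\cite{AH02} raised the question of whether two order statistics can identify a model with unobserved heterogeneity. For $L=1$, Song~\cite{Son04} showed that two suffice even if $N$ is hidden. When the state is an additive shift and $N$ is known, Cho, Luo and Xiao~\cite{CLX24} answered the question positively. Earlier results for separable models used reserve prices~\cite{FL22} or variation in the number of bidders~\cite{HQT20}. A state that changes the \emph{shape} of the distribution has required more data. Hu, McAdams and Shum~\cite{HMS13} use three conditionally independent bids, which order statistics are not. Mbakop~\cite{Mba17} uses five order statistics. The closest work to ours is by Luo and Xiao~\cite{LX23}, who use two consecutive order statistics together with an instrument or a third consecutive one, and who also extend their approach to hidden $N$. Three consecutive order statistics can handle a continuous state~\cite{LSX22}, and Kitamura and Laage~\cite{KL18} use covariates. To our knowledge, it was open whether two order statistics alone identify a finite mixture, even for $L=2$ and known $N$.

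Our starting point is that order statistics form a Markov chain, so our data are short trails from a mixture of Markov chains. For such mixtures, tensor methods use trails of length five. Gupta, Kumar and Vassilvitskii~\cite{GKV16} reduced the length to three by noting that the two factors of a low-rank decomposition are built from the same parameters. Spaeh and Tsourakakis~\cite{ST23} related the resulting co-kernel to connected components, which let them recover a mixture piece by piece. We carry this idea over to auctions, where it replaces the instrument.

Some new assumption is needed, because the linear independence conditions used with three or more order statistics do not suffice for two. Let $\varphi\ne0$ be a smooth function supported in $(0,1)$ whose slope is less than $1$ in absolute value. For $\sigma=(\sigma_0,\sigma_1,\sigma_2)\in\{\pm1\}^3$, define a CDF on $[0,1]$ by
\begin{equation}
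\label{eq:parity}
 F_\sigma(x)=x+\frac19\sum_{i=0}^{8}\sigma_{i\bmod 3}\,\varphi(9x-i).
\end{equation}
Let $\M^+$ and $\M^-$ be the uniform mixtures of the four $F_\sigma$ with $\sigma_0\sigma_1\sigma_2=+1$ and $-1$, respectively, with $N\equiv n$. In each mixture the four vectors $(1,\sigma)$ are orthogonal, so the four densities are linearly independent on each third of $[0,1]$. Given $\sigma$, however, the joint CDF of $(X,Y)$ at $(x,y)$ depends only on $F_\sigma(x)$ and $F_\sigma(y)$, and hence on at most two signs. Any two signs are uniform in both mixtures. So $\M^+$ and $\M^-$ share no state, and yet no pair of order statistics distinguishes them. We show that such a failure requires a polynomial relation among the CDFs.

Our contributions are the following.
\begin{itemize}
\item We reconstruct a mixture from any two order statistics if its CDFs satisfy no polynomial relation of degree at most $(n-1)^2$ on suitable intervals (Theorem~\ref{thm:main}). The states need not be stochastically ordered, their supports need not overlap, and $N$ may be hidden.
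\item We show how to read the number of states and the endpoints of their supports from the data (Section~\ref{sec:param}).
\item We prove that the assumption is generic and holds in standard parametric families (Theorem~\ref{thm:generic}), and that recovery is Lipschitz stable under noise (Theorem~\ref{thm:stable}).
\end{itemize}

\paragraph{Outline} Section~\ref{sec:prelim} reviews the shuffle method and sets up its counterpart for auctions. Section~\ref{sec:method} states and proves the main theorem. Section~\ref{sec:param} treats the choice of parameters. Section~\ref{sec:scope} examines the assumptions and the effect of noise, and Section~\ref{sec:concl} lists what remains open.

\section{Theoretical preliminaries}
\label{sec:prelim}

\begin{table}[t]
\caption{Symbols}
\label{tab:sym}
\centering\small
\begin{tabular}{rl}
\toprule
Symbol & Definition\\
\midrule
$k$, $d$ & $k=b-a$ and $d=n-1$.\\
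$H(x,y)$ & The observed function $\Pr[X\le x,\ Y>y]$, for $x\le y$.\\
$z_\ell$, $g_\ell$ & The function $1-F_\ell$, and the polynomial that encodes $(\pi_{\ell,N})_N$.\\
\midrule
$p_\ell$, $q$, $\psi_\ell$ & Polynomial maps into $\R^k$ that factor $H$, and the last coordinate of $p_\ell$.\\
$\gamma_\ell$, $\Gamma_\ell$, $V_\ell$ & The map $(p_\ell,q)$, its complex image, and the span of its tangents.\\
\midrule
$P,Q,W$ & Stacked factors of the $m$ active states, with $W=(P,Q)$.\\
$P',Q',W'$ & The same objects in the basis available from the data.\\
$R$, $G$ & Changes of basis with $P=RP'$ and $W'=GW$.\\
$\Xi_\ell$ & Diagonal indicator matrix of the coordinates of $W$ that belong to state $\ell$.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation} A prime marks a quantity computed from the data, and a dot marks a derivative. The \emph{co-kernel} of a matrix is the space of vectors orthogonal to all of its columns, of which there may be infinitely many. The rank of a function of two variables is the largest rank of a matrix of its values. We write $u\wedge v$ for the vector of $2\times2$ minors of $(u,v)$, which vanishes exactly when $u$ and $v$ are linearly dependent. Table~\ref{tab:sym} collects the main symbols.

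\subsection{The shuffle method~\cite{GKV16,ST23}}

In a mixture of $L$ Markov chains, the probabilities of the trails $i\to j\to i'$ through a fixed middle state $j$ form a matrix of rank at most $L$. One factor describes the transitions into $j$, and the other the transitions out of $j$. A decomposition finds these factors up to a change of basis. Since every transition is both incoming and outgoing, each parameter appears in two factors, which are called a \emph{shuffle pair}. Gupta et al.\ express this redundancy through the co-kernel of a \emph{shuffle matrix}.

Spaeh and Tsourakakis observe that each connected component of each chain contributes its indicator vector to this co-kernel. When these vectors span it, eigendecompositions recover the components that pass through a given group of states. The results from different groups are then merged.

\paragraph{Restrictions} The method does not apply to auctions as it stands. We see trails of length two, so there is no middle state. Moreover, our two factors are different \emph{nonlinear} functions of the shared parameters, and one of these functions is unknown when $N$ is hidden.

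\subsection{New Definitions and Comparison to~\cite{ST23}}

\paragraph{The shuffle pair} Let $k=b-a$, $d=n-1$ and $z_\ell=1-F_\ell$. Given $(\ell,N)$, the numbers $v=z_\ell(Y)$ and $u=z_\ell(X)$ are the $a$-th and $b$-th smallest of $N$ independent uniform variables. Their density on $0<v<u<1$ is
\[
 c_N\,v^{a-1}(u-v)^{k-1}(1-u)^{N-b},\qquad c_N=\frac{N!}{(a-1)!\,(k-1)!\,(N-b)!}.
\]
Define $g_\ell(u)=\sum_N\pi_{\ell,N}\,c_N(1-u)^{N-b}$. This polynomial is positive on $[0,1)$ and determines $(\pi_{\ell,N})_N$. For $x\le y$, integrate over $u\ge z_\ell(x)$ and $v\le z_\ell(y)$, and expand $(u-v)^{k-1}$. This gives
\begin{equation}
\label{eq:H}
 H(x,y):=\Pr[X\le x,\ Y>y]=\sum_{\ell=1}^L\big\langle p_\ell(z_\ell(x)),\,q(z_\ell(y))\big\rangle,
\end{equation}
where, for $j=0,\dots,k-1$,
\[
 p_{\ell,j}(z)=\frac{(-1)^j}{a+j}\binom{k-1}{j}\int_z^1u^{k-1-j}g_\ell(u)\,du
 \qquad\text{and}\qquad q_j(z)=z^{a+j}.
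\]
All of these polynomials have degree at most $d$, and $p_\ell(1)=q(0)=0$. The last coordinate
\[
 \psi_\ell(z):=p_{\ell,k-1}(z)=\frac{(-1)^{k-1}}{b-1}\int_z^1g_\ell(u)\,du
\]
is strictly monotone on $[0,1]$ and has $\dot\psi_\ell(0)\ne0$.

At a common argument $t$, both factors in \eqref{eq:H} depend on the same number $z_\ell(t)$. This is our shuffle pair. We record it in the curve $\gamma_\ell(z)=(p_\ell(z),q(z))$, and we let $\Gamma_\ell=\gamma_\ell(\C)\subseteq\C^{2k}$ and $V_\ell=\mathrm{span}\{\dot\gamma_\ell(z):z\in\R\}\subseteq\R^{2k}$.

\paragraph{Windows} A family of CDFs is \emph{independent} on an interval if no nonzero polynomial of degree at most $d^2$ in these CDFs vanishes on the whole interval. Replacing each $F_\ell$ by $z_\ell$ does not change this property. A \emph{window} is a tuple $t_0<t_1<t_2<t_3$ such that
\begin{enumerate}
\item on $[t_0,t_3]$, each $F_\ell$ is identically $0$, identically $1$, or strictly increasing, and in the last case we call $\ell$ \emph{active};
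\item some state is active, and the active CDFs are independent on each of $[t_0,t_1]$, $[t_1,t_2]$ and $[t_2,t_3]$.
\end{enumerate}
Let $J_\ell$ be the open interval on which $0<F_\ell<1$. A mixture is \emph{locally independent} if, for every nonempty open interval $J$, the family $(F_\ell: J\subseteq J_\ell)$ is independent on $J$. A mixture is \emph{competitive} if $N\ge3$ has positive probability in every state, which is automatic for $b\ge3$.

\paragraph{What is new here} From~\cite{GKV16,ST23} we take the plan: factor the data, use the shuffle pair to obtain a co-kernel spanned by indicators, diagonalize, and merge. The curves $\Gamma_\ell$ play the role of connected components, and windows play the role of groups of states. The main new step turns an unknown nonlinear shuffle relation into a linear condition, by learning the relation from the data and passing to tangent spaces. Differentiating fitted polynomials to obtain normal vectors is an idea from generalized PCA~\cite{VMS05}. Splitting a space by an algebra of structure-preserving maps is also a known technique; see~\cite{GKS20}.

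\section{Proposed method \textsf{Unshuffle}}
\label{sec:method}

The simplest case shows why two order statistics can be enough. Suppose that we see the two highest of $N\equiv3$ values. Then
\[
 H(x,y)=\sum_\ell 3\pi_{\ell,3}\,F_\ell(x)^2\,\big(1-F_\ell(y)\big).
\]
A factorization reveals the vectors $(3\pi_{\ell,3}F_\ell(t)^2)_\ell$ and $(1-F_\ell(t))_\ell$ in an unknown basis. In the correct basis, the two coordinates of each state lie on a parabola. As $t$ varies, we therefore see points on a linear image of a product of $L$ parabolas. If the CDFs are independent, these points determine the whole product, and the product determines its factors. The same happens in general.

\begin{theorem}
\label{thm:main}
Let $1\le a<b\le n$, and let $\M$ be a competitive mixture with $L$ states.
\begin{enumerate}
\item[(a)] Suppose that $\M$ has a window in which all states are active. Then $\M$ can be reconstructed from $H$ and this window. Up to relabeling, $\M$ is the only mixture with at most $L$ states that has this function $H$.
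\item[(b)] Suppose that $\M$ is locally independent, with arbitrary supports. Then $\M$ can be reconstructed from $H$. In particular, no other competitive, locally independent mixture has the same $H$.
\end{enumerate}
\end{theorem}

Part (a) places no assumption on the competing mixture other than its size. Algorithm~\ref{alg:main} summarizes the reconstruction, and the proof follows its four steps.
\begin{enumerate}
\item \emph{Relations.} In a window, we factor $H$ and find all polynomials of degree at most $d$ that vanish on the pair of factors. Their gradients give the tangent spaces of a product of curves.
\item \emph{Co-Kernel.} The linear maps that preserve these tangent spaces form the co-kernel of a shuffle matrix. It is spanned by one indicator per active state.
\item \emph{Eigendecomposition.} One generic element of the co-kernel separates the terms of \eqref{eq:H}. Each term determines its state on the whole real line.
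\item \emph{Merging Components.} We collect the states found in different windows.
\end{enumerate}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsf{Unshuffle}}\label{alg:main}
\KwData{The function $H$, and windows such that every state is active in one of them}
\KwResult{Mixture $\M$}
\ForEach{window}{
 Factor $H$ as in \eqref{eq:guess} to obtain $W'=(P',Q')$\;
 $K'\gets$ the polynomials of degree at most $d$ that vanish on $W'([t_1,t_2])$\;
 Form the tangent spaces $T'(t)$ and the shuffle matrix $\A'$\;
 Diagonalize a generic element of $\cker(\A')$ to obtain projections $\Pi_1,\dots,\Pi_m$\;
 \For{$\ell\in[m]$}{
  Recover $F_\ell$ and $(\pi_{\ell,N})_N$ from $\langle\Pi_\ell P'(x),Q'(y)\rangle$ by Lemma~\ref{lem:single}\;
 }
}
Return the distinct states found\;
\end{algorithm}

\subsection{Relations}
\label{sec:relations}

We begin with the curve of one state, and omit the index $\ell$.

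\begin{lemma}
\label{lem:curve}
Every state of every mixture has the following properties.
\begin{enumerate}
\item[(i)] The space $V$ projects onto both factors of $\R^k\times\R^k$, and $\dot\gamma(z)\neq0$ for $z\ne0$.
\item[(ii)] If $N\ge3$ has positive probability in this state, then $\dim V\ge2$.
\item[(iii)] The curve $\Gamma$ is the common zero set of a family of real polynomials of degree at most $d$. For all but finitely many real $z$, their gradients at $\gamma(z)$ span $\dot\gamma(z)^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Up to nonzero constants, the coordinates of $\dot p$ are $z^{k-1-j}g(z)$ and those of $\dot q$ are $z^{a+j-1}$. Each of these two families is linearly independent, and $\dot q(z)\neq0$ for $z\ne0$.

(ii) For $k\ge2$ this follows from (i). For $k=1$ we have $\dot\gamma=(-g/a,\,az^{a-1})$, so $\dim V=1$ means that $g$ is a multiple of $z^{a-1}$. Since $g(0)>0$, this forces $a=1$ and a constant $g$. Then $b=2$ and $N\equiv2$.

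(iii) We use the classical device of projecting to planes~\cite{Mum70}. Let $\lambda$ be a coordinate functional for which $\lambda\gamma$ has the largest degree $e\le d$. For a real linear functional $\mu$ and $w\in\C^{2k}$, put
\[
 f_\mu(w)=\prod_{\zeta:\ \lambda\gamma(\zeta)=\lambda w}\big(\mu\gamma(\zeta)-\mu w\big),
\]
where the $e$ roots are counted with multiplicity. This is the determinant of multiplication by $\mu\gamma-\mu w$ on $\C[\zeta]/(\lambda\gamma-\lambda w)$. For $0\le i<e$, division gives $\zeta^i\mu\gamma=A_i+B_i\,\lambda\gamma$ with real polynomials $A_i,B_i$ of degree less than $e$. The multiplication thus sends $\zeta^i$ to $A_i+(\lambda w)B_i-(\mu w)\zeta^i$. Its matrix is affine in $w$, so $f_\mu$ is a real polynomial of degree at most $e$.

Each $f_\mu$ vanishes on $\Gamma$. If $w\notin\Gamma$, the $e$ vectors $\gamma(\zeta)-w$ are nonzero, so $f_\mu(w)\ne0$ for generic $\mu$.

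Now let $z\ne0$ be real, with $\lambda\dot\gamma(z)\ne0$ and $\gamma(\zeta)\ne\gamma(z)$ for all complex $\zeta\ne z$. This excludes only finitely many $z$. Indeed, $\gamma(\zeta)=\gamma(z)$ with $\zeta\neq z$ requires $\zeta=\omega z$ for an $a$-th root of unity $\omega\ne1$, and also $\psi(\omega z)=\psi(z)$. The last equation is nontrivial because $\dot\psi(0)\ne0$.

Near $w=\gamma(z)$, the simple root $z$ moves smoothly with $w$, with differential $\lambda/\lambda\dot\gamma(z)$. For generic $\mu$, the product of the other factors of $f_\mu$ is continuous and nonzero there. So the differential of $f_\mu$ at $\gamma(z)$ is a nonzero multiple of
\[
 \mu-\frac{\mu\dot\gamma(z)}{\lambda\dot\gamma(z)}\,\lambda .
\]
As $\mu$ varies over a dense set, these functionals span the annihilator of $\dot\gamma(z)$.
\end{proof}

Fix a window, number its active states $1,\dots,m$, and let $I=[t_1,t_2]$. Stack the factors into
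\[
 P(x)=\big(p_\ell(z_\ell(x))\big)_{\ell\le m}\in\R^{km}\qquad\text{and}\qquad Q(y)=\big(q(z_\ell(y))\big)_{\ell\le m}\in\R^{km}.
\]
Since $p_\ell(1)=q(0)=0$, inactive states contribute nothing to \eqref{eq:H} when $x\le t_3$ and $y\ge t_0$. For such $x\le y$ we have $H(x,y)=\langle P(x),Q(y)\rangle$.

\begin{lemma}
\label{lem:span}
On any interval where $F_1,\dots,F_m$ are independent, the values of $P$ span $\R^{km}$, and so do the values of $Q$.
\end{lemma}

\begin{proof}
A functional that vanishes on these values of $P$ gives a relation $\sum_\ell\phi_\ell(z_\ell)=0$, where $\phi_\ell$ is a combination of the $p_{\ell,j}$. By independence this is an identity in $m$ variables, so each $\phi_\ell$ is constant. Lemma~\ref{lem:curve}(i) then shows that all coefficients are zero. The same argument applies to $Q$.
\end{proof}

Hence $H$ has rank $km$ on $[t_0,t_1]\times[t_2,t_3]$, which reveals $m$. Choose $x_1,\dots,x_{km}\in[t_0,t_1]$ and $y_1,\dots,y_{km}\in[t_2,t_3]$ such that $O=(H(x_i,y_j))_{i,j}$ is invertible. Then $O=R^\top S$, where $R$ has the columns $P(x_i)$ and $S$ has the columns $Q(y_j)$. From the data we compute
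\begin{equation}
\label{eq:guess}
\begin{aligned}
 P'(x)&:=O^{-\top}\big(H(x,y_j)\big)_j=R^{-1}P(x) &&\text{for } x\le t_2,\\
 Q'(y)&:=\big(H(x_i,y)\big)_i=R^\top Q(y) &&\text{for } y\ge t_1.
\end{aligned}
\end{equation}
Both are available on $I$. There we set $W=(P,Q)$ and $W'=(P',Q')$, so that $W'=GW$ with $G=\diag(R^{-1},R^\top)$. Grouping the coordinates by state, $W(t)=(\gamma_\ell(z_\ell(t)))_\ell$. We regard $V_\ell$ as a subspace of the $\ell$-th group, and let $\Xi_\ell$ be the coordinate projection onto that group.

Let $K'$ be the space of real polynomials of degree at most $d$ that vanish on $W'(I)$. It is the co-kernel of the matrix whose column $t\in I$ lists the monomials of degree at most $d$ in $W'(t)$. Define
\[
 T'(t)=\{\tau\in\R^{2km}:\ \langle\nabla f(W'(t)),\tau\rangle=0\text{ for all }f\in K'\},
\]
and call $t\in I$ \emph{regular} if $\dim T'(t)=m$.

\begin{lemma}
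\label{lem:tangent}
Every $f\in K'$ vanishes on $Z:=G(\Gamma_1\times\dots\times\Gamma_m)$. All but finitely many $t\in I$ are regular, and for regular $t$,
\begin{equation}
\label{eq:tangent}
 T'(t)=G\bigoplus_{\ell=1}^m\R\,\dot\gamma_\ell(z_\ell(t)).
\end{equation}
\end{lemma}

\begin{proof}
For $f\in K'$, the polynomial $f(G(\gamma_1(u_1),\dots,\gamma_m(u_m)))$ has degree at most $d^2$ and vanishes at $u=(z_\ell(t))_\ell$ for all $t\in I$. By independence it is the zero polynomial, which is the first claim.

Differentiating in each $u_\ell$ shows that $T'(t)$ always contains the right side of \eqref{eq:tangent}. That space has dimension $m$ because $z_\ell(t)>0$. So equality holds exactly when $t$ is regular. The polynomials of Lemma~\ref{lem:curve}(iii), applied to the $\ell$-th group of $G^{-1}w$, belong to $K'$. They force equality unless some $z_\ell(t)$ is one of finitely many exceptional values. Since each $z_\ell$ is injective on $I$, this happens for finitely many $t$.
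\end{proof}

\subsection{Co-Kernel}

Let $V'$ be the sum of the spaces $T'(t)$ over regular $t$. Each $z_\ell$ takes infinitely many values at regular points, so $V'=G\bigoplus_\ell V_\ell$. Our \emph{shuffle matrix} $\A'$ has a column $\nu\otimes\tau$ for each regular $t$, each $\tau\in T'(t)$, and each $\nu\in V'$ orthogonal to $T'(t)$. We read an element of $V'\otimes V'$ as a linear map $B\colon V'\to V'$, whose inner product with this column is $\langle\nu,B\tau\rangle$. Thus
\[
 \cker(\A')=\{B:\ B\,T'(t)\subseteq T'(t)\text{ for all regular }t\}.
\]
The next lemma is the counterpart of the condition in~\cite{ST23} that indicator vectors span the co-kernel.

\begin{lemma}
\label{lem:coker}
The restrictions of $G\Xi_1G^{-1},\dots,G\Xi_mG^{-1}$ to $V'$ form a basis of $\cker(\A')$.
\end{lemma}

\begin{proof}
These maps are linearly independent, and they lie in the co-kernel by \eqref{eq:tangent}. Conversely, let $B\in\cker(\A')$ and write $G^{-1}BG$ in blocks $B_{\ell\ell'}\colon V_{\ell'}\to V_\ell$. By \eqref{eq:tangent},
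\[
 \dot\gamma_\ell(z_\ell(t))\wedge B_{\ell\ell'}\,\dot\gamma_{\ell'}(z_{\ell'}(t))=0
\]
for all regular $t$, and by continuity for all $t\in I$. These relations have degree at most $2d-2\le d^2$, so they are polynomial identities.

Let $\ell\ne\ell'$. For every $u'$, the vector $B_{\ell\ell'}\dot\gamma_{\ell'}(u')$ is then parallel to $\dot\gamma_\ell(u)$ for all $u$. By Lemma~\ref{lem:curve}(ii) there are two independent tangents, so this vector is zero. Hence $B_{\ell\ell'}=0$.

Let $\ell=\ell'$. For every $u>0$, the nonzero vector $\dot\gamma_\ell(u)$ is an eigenvector of $B_{\ell\ell}$. Its eigenvalue is continuous in $u$ and takes finitely many values. Since $(0,\infty)$ is connected, the eigenvalue is constant. These vectors span $V_\ell$, so $B_{\ell\ell}$ is a scalar.
\end{proof}

\subsection{Eigendecomposition}
\label{sec:eigen}

By Lemma~\ref{lem:coker}, a generic element of $\cker(\A')$ has $m$ distinct eigenvalues, with eigenspaces $GV_1,\dots,GV_m$. Project these spaces onto the $P'$-coordinates. By Lemma~\ref{lem:curve}(i), we obtain the images under $R^{-1}$ of the $m$ coordinate blocks of $\R^{km}$. The projections associated with this direct sum are $\Pi_\ell=R^{-1}E_\ell R$, where $E_\ell$ projects onto the $\ell$-th block. So \eqref{eq:guess} gives
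\begin{equation}
\label{eq:Hl}
 H_\ell(x,y):=\langle\Pi_\ell P'(x),Q'(y)\rangle=\big\langle p_\ell(z_\ell(x)),\,q(z_\ell(y))\big\rangle
 \qquad\text{for } x\le t_2,\ y\ge t_1.
\end{equation}
It remains to recover a single state. This is a version of Song's theorem~\cite{Son04}. We include a proof because we know $H_\ell$ only on a quadrant.

\begin{lemma}
\label{lem:single}
Among states whose CDF is not constant on $I$, the function \eqref{eq:Hl} determines $F_\ell$ on all of $\R$, as well as $(\pi_{\ell,N})_N$.
\end{lemma}

\begin{proof}
We omit the index $\ell$. The function $z$ takes infinitely many values on $I$, so the vectors $p(z(x))$ span $\R^k$. The sections $H_\ell(x,\cdot)$ therefore span the space $U=\mathrm{span}\{z^a,\dots,z^{b-1}\}$ of functions on $[t_1,\infty)$.

Let $y^*\le\infty$ be the supremum of the points where some member of $U$ is nonzero. As $y\uparrow y^*$, the value $z(y)$ tends to $0$ through positive numbers. So the members of $U$ that are $O(|\phi|)$ in this limit for every nonzero $\phi\in U$ are exactly the multiples of $z^{b-1}$. Taking a root, we obtain $\zeta=cz$ on $[t_1,\infty)$ for an unknown $c>0$.

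For $x\le t_2$, expand $H_\ell(x,\cdot)$ in the basis $\zeta^a,\dots,\zeta^{b-1}$. The last coefficient is $c^{1-b}\psi(z(x))$. For $x\in I$ we also know $\zeta(x)$, so interpolation yields the polynomial $s\mapsto c^{1-b}\psi(s/c)$. Its smallest positive root is $c$, because $\psi$ is strictly monotone on $[0,1]$ and $\psi(1)=0$.

We now know $z$ on $[t_1,\infty)$. We also know $\psi$, and hence $g$ and $(\pi_{\ell,N})_N$. For $x\le t_2$, we obtain $z(x)$ from $\psi(z(x))$ by inverting $\psi$.
\end{proof}

\subsection{Merging Components}

Each window reveals its active states completely, including their probabilities and the parts of their CDFs that lie outside the window. If all states are active, this is the reconstruction claimed in Theorem~\ref{thm:main}(a).

Suppose that $\M$ is locally independent. Corollary~\ref{cor:windows} below obtains from $H$ a finite list of windows such that every state is active in one of them. Distinct states have distinct CDFs, since $F_\ell=F_{\ell'}$ would be a relation on $J_\ell$. So we recover $\M$ by pooling the states from all windows and deleting repetitions. This proves Theorem~\ref{thm:main}(b).

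\subsection{Uniqueness}

To finish part (a), we must rule out competing mixtures that violate our assumptions.

\begin{proof}[Proof of uniqueness in Theorem~\ref{thm:main}(a)]
Let $\tilde\M$ have at most $L$ states and the same $H$. We mark its objects with tildes and stack the factors of all of its states. The matrix $O=\tilde R^\top\tilde S$ has rank $kL$. So $\tilde\M$ has exactly $L$ states, $\tilde R$ is invertible, and \eqref{eq:guess} holds for $\tilde\M$ as well. In particular, $W'(I)$ lies in
\[
 \tilde Z=\tilde G(\tilde\Gamma_1\times\dots\times\tilde\Gamma_L).
\]
By Lemma~\ref{lem:curve}(iii), $\tilde Z$ is the zero set of real polynomials of degree at most $d$. They belong to $K'$, so $Z\subseteq\tilde Z$ by Lemma~\ref{lem:tangent}. Both sets are irreducible varieties of dimension $L$, and therefore $Z=\tilde Z$. Taking the span of the differences of their points gives $V'=\tilde G\bigoplus_\ell\tilde V_\ell$.

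Let $B_\ell=\tilde G\Xi_\ell\tilde G^{-1}$. We claim that $B_\ell$ preserves $T'(t)$ for every $t\in I$. For $f\in K'$, consider the polynomial
\[
 w\mapsto f\big(W'(t)+B_\ell(w-W'(t))\big).
\]
Its argument lies in $\tilde Z$ whenever $w$ does, because $\tilde Z$ is a product. So it vanishes on $\tilde Z=Z$ and belongs to $K'$. Its gradient at $W'(t)$ is $B_\ell^\top\nabla f(W'(t))$, which proves the claim.

The restrictions of $B_1,\dots,B_L$ to $V'$ are thus $L$ nonzero idempotents in $\cker(\A')$ whose pairwise products vanish. By Lemma~\ref{lem:coker}, they are the $L$ indicator projections. After relabeling, $\tilde G\tilde V_\ell=GV_\ell$ for all $\ell$.

The derivation of \eqref{eq:Hl} from these spaces used only Lemma~\ref{lem:curve}(i) and \eqref{eq:guess}. Hence $\tilde H_\ell=H_\ell$. This function is not constant in $x\in I$, so $\tilde F_\ell$ is not constant on $I$. Lemma~\ref{lem:single} now gives $\tilde\M=\M$.
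\end{proof}

\section{Choosing the parameters}
\label{sec:param}

Algorithm~\ref{alg:main} takes windows as input and uses the bound $n$. We now discuss both.

\paragraph{Number of states and windows} As in~\cite{ST23}, a rank counts the components that pass through a point. Let $\rho(t)$ be the rank of $H$ on $(-\infty,t]\times[t,\infty)$.

\begin{theorem}
\label{thm:rank}
If $\M$ is locally independent, then $\rho(t)=k\cdot|\{\ell:t\in J_\ell\}|$ for all $t$.
\end{theorem}

\begin{proof}
A state with $F_\ell(t)\in\{0,1\}$ contributes nothing to \eqref{eq:H} for $x\le t\le y$, which gives the upper bound. The intervals $J_\ell$ of the remaining states contain a neighborhood of $t$. Their CDFs are therefore independent on short intervals on both sides of $t$, and Lemma~\ref{lem:span} gives the lower bound.
\end{proof}

\begin{corollary}
\label{cor:windows}
If $\M$ is locally independent, then $H$ yields a list of at most $2L-1$ windows such that every state is active in one of them.
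\end{corollary}

\begin{proof}
The intervals $J_\ell$ are open. By Theorem~\ref{thm:rank}, $\rho$ therefore fails to be locally constant exactly at their endpoints. Remove these points, and choose any four points in each remaining interval on which $\rho>0$. Such an interval lies inside or outside each $J_\ell$. Moreover, $F_\ell$ is strictly increasing on $J_\ell$, because being constant on an interval is a relation of degree one. So the four points form a window. Each $J_\ell$ contains one of these intervals.
\end{proof}

In the setting of Theorem~\ref{thm:main}(a), the same argument gives $L=\max_t\rho(t)/k$.

\paragraph{Number of bidders} The parameter $n$ is only an upper bound on $N$. If the CDFs satisfy no polynomial relation of any degree, then identification does not require us to know it. Given two mixtures with bounded $N$, we apply Theorem~\ref{thm:main} with the larger of the two bounds.

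\section{Scope and Robustness}
\label{sec:scope}

\subsection{The Assumptions}

\paragraph{Two order statistics are necessary} For $L=1$ and $N\equiv n$, the CDF of the $a$-th highest value is $\beta\circ F_1$, where $\beta$ is an increasing homeomorphism of $[0,1]$. So the law of one order statistic from any mixture is also produced by a single state~\cite{AH02}.

\paragraph{Two bidders are not enough} If $N\equiv2$, the law of $(X,Y)$ depends only on the mean and covariance of the random function $F_\ell$. Take $L=2$ and two densities whose ratio is bounded above and below. Write $F_\ell=F+\theta_\ell(F_1-F_2)$, where $F$ is the mean CDF. Every nearby two-point law of $\theta$ with the same mean and variance gives a valid mixture with the same data, and these laws form a one-parameter family. This is the familiar failure for two measurements; compare~\cite{HZ03}. So competitiveness cannot simply be dropped.

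\paragraph{Independence is generic} Example~\eqref{eq:parity} shows that linear independence cannot replace our assumption. The stronger assumption is still mild.

\begin{theorem}
\label{thm:generic}
Let $L$ and $n$ be arbitrary.
\begin{enumerate}
\item[(i)] Pairwise distinct normal CDFs satisfy no polynomial relation on any interval. The same holds for lognormal CDFs on intervals in $(0,\infty)$.
\item[(ii)] For almost all choices of parameters, $L$ exponential, Weibull, gamma or beta CDFs satisfy no polynomial relation on any interval in their support.
\item[(iii)] Fix $t_0<t_1<t_2<t_3$. Among $L$-tuples of continuous CDFs that increase strictly on $[t_0,t_3]$, those for which this tuple is a window form an open and dense set in the uniform norm.
\end{enumerate}
\end{theorem}

We use two classical results. The Kolchin--Ostrowski theorem~\cite{Kol68} concerns differential fields $\mathbb K\subseteq\mathbb E$ of characteristic zero with the same constants. If elements of $\mathbb E$ have derivatives in $\mathbb K$ and are algebraically dependent over $\mathbb K$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb K$. Liouville's theorem implies that a normal density has no elementary antiderivative~\cite{Ros72}.

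\begin{proof}
(i) Normal CDFs are entire, so a relation on an interval holds on $\C$. The density $\dot F_\ell$ is a multiple of $e^{s_\ell}$, where the $s_\ell$ are distinct real quadratics without constant term. Let $r_1,\dots,r_h$ be a basis of the additive group that they generate, and let $\mathbb K=\C(x,e^{r_1},\dots,e^{r_h})$. Comparing growth as $x\to+\infty$ shows that the $e^{r_i}$ are algebraically independent over $\C(x)$. So for $\tau\in(\C\setminus\{0\})^h$, the substitution $e^{r_i}\mapsto\tau_ie^{r_i}$ is an automorphism of $\mathbb K$ that commutes with differentiation. It multiplies $\dot F_\ell$ by a monomial $\chi_\ell(\tau)$, and these monomials are distinct.

A relation among the $F_\ell$ would give $\sum_\ell c_\ell F_\ell\in\mathbb K$ with some $c_\ell\ne0$. Then $\sum_\ell c_\ell\chi_\ell(\tau)\dot F_\ell$ has an antiderivative in $\mathbb K$ for every $\tau$. Distinct monomials are linearly independent, so each $c_\ell\dot F_\ell$ has one too. This contradicts Liouville's theorem. The lognormal case follows by substituting $\log x$.

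(ii) A family has no relation of degree at most $D$ on a set exactly when the square matrix of its monomials of degree at most $D$ is nonsingular at some choice of points from that set. Each listed family contains all CDFs $1-e^{-\lambda x}$ or all CDFs $x^\lambda$ with $\lambda>0$. If $\lambda_1,\dots,\lambda_L$ are linearly independent over $\mathbb Q$, these satisfy no relation, because distinct monomials in $e^{-\lambda_\ell x}$ or $x^{\lambda_\ell}$ have distinct exponents.

For each $D$, some determinant is therefore a nonzero analytic function of the parameters, and it vanishes only on a null set. Take the union of these sets over $D$. The CDFs are analytic in $x$, so a relation on a subinterval would hold on the whole support.

(iii) The determinant criterion shows openness. For density, let $\Phi_1,\dots,\Phi_L$ be distinct normal CDFs and consider $(1-\varepsilon)F_\ell+\varepsilon\Phi_\ell$. By (i), on each of the three intervals some determinant is nonzero at $\varepsilon=1$. It is a polynomial in $\varepsilon$, so it is nonzero for all small $\varepsilon>0$.
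\end{proof}

\subsection{Learning with the Empirical Distribution}

In practice $H$ is estimated from samples. The argument behind Lemma~\ref{lem:coker} also controls the resulting error. In this subsection, all mixtures have $N\in\{n_0,\dots,n\}$ for a fixed $n_0\ge b$. The case $n_0=n$ is a known number of bidders.

\begin{theorem}
\label{thm:stable}
Let $\M$ be as in Theorem~\ref{thm:main}(a), with $\pi_{\ell,n_0}>0$ for all $\ell$, and let $\kappa>0$. There are $C,\varepsilon_0>0$, depending on $\M$ and $\kappa$, with the following property. If $\tilde\M$ has at most $L$ states and $\varepsilon:=\sup_{x\le y}|\tilde H-H|\le\varepsilon_0$, then $\tilde\M$ has $L$ states and, after relabeling,
\[
 \|\tilde\pi-\pi\|\le C\varepsilon\qquad\text{and}\qquad|\tilde F_\ell(x)-F_\ell(x)|\le C\varepsilon\quad\text{whenever }\kappa\le F_\ell(x)\le1-\kappa.
\]
\end{theorem}

\begin{proof}
The entries of $\tilde R$ and $\tilde S$ are bounded, and $\tilde R^\top\tilde S$ is entrywise within $\varepsilon$ of the invertible matrix $R^\top S$. For small $\varepsilon$, it follows that $\tilde\M$ has $L$ states and that $\tilde R$ and $\tilde S$ have bounded inverses. Let $A=\tilde S^{-\top}S^\top$. Then $A$ and $A^{-1}$ are bounded, and
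\[
 A^\top\tilde R^{-\top}R^\top=S(\tilde R^\top\tilde S)^{-1}R^\top=\mathrm{Id}+O(\varepsilon).
\]
Comparing $\tilde H$ with $H$ at $(x,y_j)$ and at $(x_i,y)$ therefore gives, uniformly,
\begin{equation}
\label{eq:approx}
 \tilde P(x)=AP(x)+O(\varepsilon)\ \text{ for }x\le t_2,\qquad
 \tilde Q(y)=A^{-\top}Q(y)+O(\varepsilon)\ \text{ for }y\ge t_1.
\end{equation}
Label the states of $\tilde\M$ so as to minimize $\delta=\|A-\mathrm{Id}\|+\|\tilde\pi-\pi\|$.

It suffices to show that $\delta=O(\varepsilon)$. Indeed, \eqref{eq:approx} then gives $\tilde z_\ell^a-z_\ell^a=O(\varepsilon)$ on $[t_1,\infty)$ and $\psi_\ell(\tilde z_\ell)-\psi_\ell(z_\ell)=O(\varepsilon)$ on $(-\infty,t_2]$. Both $z\mapsto z^a$ and $\psi_\ell$ have nonvanishing derivative on $(0,1)$, so the bound on $\tilde F_\ell$ follows. Suppose, for a contradiction, that there is a sequence of mixtures with $\varepsilon\to0$, $\delta>0$ and $\varepsilon/\delta\to0$.

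\emph{The sequence converges to $\M$.} Pass to a subsequence along which $A$ and $\tilde\pi$ converge. By \eqref{eq:approx}, $\tilde R$ has an invertible limit, so no $\tilde g_\ell$ tends to zero. The limit of each $\tilde\psi_\ell$ is thus strictly monotone on $[0,1]$. By \eqref{eq:approx} again, $\tilde z_\ell^a$ converges uniformly on $[t_1,\infty)$, and $\tilde\psi_\ell(\tilde z_\ell)$ converges uniformly on $(-\infty,t_2]$. Hence each $\tilde F_\ell$ converges uniformly to a continuous CDF. The limit is a mixture with $L$ states and function $H$, so it is $\M$ by Theorem~\ref{thm:main}(a). In the matching labeling we have $\tilde R\to R$, and so $A\to\mathrm{Id}$. Therefore $\delta\to0$.

\emph{Linearization.} Along a further subsequence, $(A-\mathrm{Id})/\delta\to A^\circ$ and $(\tilde\pi-\pi)/\delta\to\pi^\circ$, where $\|A^\circ\|+\|\pi^\circ\|=1$. Define $p_\ell^\circ$ and $\psi^\circ_\ell$ from $\pi^\circ$ by the linear formulas that define $p_\ell$ and $\psi_\ell$ from $\pi$. Since $z_\ell>0$ on $I$, the coordinate $\tilde z_\ell^a$ in \eqref{eq:approx} shows that $(\tilde z_\ell-z_\ell)/\delta$ converges on $I$ to some function $h_\ell$. In the limit, \eqref{eq:approx} becomes
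\begin{equation}
\label{eq:linear}
 h_\ell\,\dot\gamma_\ell(z_\ell)+\big(p^\circ_\ell(z_\ell),0\big)=\sum_{\ell'}D_{\ell\ell'}\,\gamma_{\ell'}(z_{\ell'})\quad\text{on }I,
 \qquad D_{\ell\ell'}=\diag\big(A^\circ_{\ell\ell'},\,-(A^\circ_{\ell'\ell})^\top\big).
\end{equation}
Take the wedge product with $\dot\gamma_\ell(z_\ell)$ to remove $h_\ell$. The result is a relation of degree at most $2d-1\le d^2$, and hence an identity in $L$ variables. Differentiating in the variable of a state $\ell'\ne\ell$ gives $\dot\gamma_\ell(u)\wedge D_{\ell\ell'}\dot\gamma_{\ell'}(u')=0$ for all $u,u'$. As in Lemma~\ref{lem:coker}, $D_{\ell\ell'}$ vanishes on $V_{\ell'}$. By Lemma~\ref{lem:curve}(i), $A^\circ_{\ell\ell'}=0$.

\emph{The diagonal blocks.} Fix $\ell$, omit it, and let $B=A^\circ_{\ell\ell}$. Equation~\eqref{eq:linear} now reads
\[
 h\,\dot q(z)=-B^\top q(z)\qquad\text{and}\qquad h\,\dot p(z)+p^\circ(z)=Bp(z).
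\]
The first coordinate of the left equation shows that $h$ is a polynomial in $z$ without constant term. Both equations are then polynomial identities. The last coordinate of the left equation shows that $z^{b-2}h$ has degree at most $b-1$. So $h=cz$ for a constant $c$, and $B=-c\,\diag(a,\dots,b-1)$. The last coordinate of the right equation is then
\[
 cz\,\dot\psi(z)+\psi^\circ(z)=-c(b-1)\,\psi(z).
\]
At $z=1$, both $\psi$ and $\psi^\circ$ vanish to order at least $n_0-b+1$. Since $\pi_{\ell,n_0}>0$, the derivative $\dot\psi$ vanishes to order exactly $n_0-b$. Hence $c=0$, and so $B=0$ and $\psi^\circ=0$. This holds for every $\ell$, so $A^\circ=0$ and $\pi^\circ=0$, a contradiction.
\end{proof}

\begin{corollary}
Let $\M$ be as in Theorem~\ref{thm:stable}, and let $\hat H$ be the empirical version of $H$ from $M$ independent auctions. Choose a mixture with at most $L$ states that minimizes $\sup_{x\le y}|\tilde H-\hat H|$ up to an additive $M^{-1/2}$. Its error in $\pi$, and its uniform error in each $F_\ell$ on $\{\kappa\le F_\ell\le1-\kappa\}$, are $O(M^{-1/2})$ in probability.
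\end{corollary}

\begin{proof}
Quadrants form a Vapnik--Chervonenkis class, so $\sup|\hat H-H|=O(M^{-1/2})$ in probability~\cite{VW96}. The chosen mixture satisfies $\sup|\tilde H-H|\le2\sup|\hat H-H|+M^{-1/2}$. Now apply Theorem~\ref{thm:stable}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Two order statistics are necessary and generically sufficient to identify a competitive auction model with finitely many hidden states, even when the number of bidders is hidden too. Earlier arguments fix the basis of a low-rank factorization with a third measurement. We fix it with the dependence between the two factors, following the shuffle method of~\cite{GKV16,ST23}.

Our results have limits. Uniqueness holds among mixtures with at most $L$ states, or among competitive, locally independent mixtures. We do not exclude degenerate competitors with more states. The constants in Theorem~\ref{thm:stable} are not explicit, and we have not tested the method on data. It also remains open whether the degree $(n-1)^2$ can be lowered substantially, and whether the result extends to asymmetric bidders or to an unbounded number of bidders, such as Poisson arrivals.

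\end{document}
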